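# Bubbling and Merging Can Require Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves limits on Arvada, the grammar learner of Kulkarni, Lemieux and Sen, that hold for every bubble order. First, we give a seven-rule LL(1) grammar and three examples exercising all its rules from which no sound bubble order recovers the language, even with full partial merging. This refutes Arvada's Existence Theorem for bubbling as defined, which replaces all occurrences of a sequence. Second, we construct LL(1) grammars with $O(n^7)$ rules that Arvada learns exactly only from examples containing all $2^n$ values of an $n$-bit field. For every example set of total length at most $2^{n/4}/\mathrm{poly}(n)$, its F1 score under uniform weighting is at most $3\cdot2^{-n}$, even when its merge checks are unsound. These two bounds concern the practical algorithm, which restricts partial merging to characters, and assume that overlapping occurrences are resolved from left to right.

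## I. Introduction

Arvada [1] learns a context-free grammar from positive examples and a membership oracle. It grows parse trees over the examples with two operations. A *bubble* groups a sequence of siblings under a new node, and a *merge* identifies two node labels.

Arvada's main guarantee is its Existence Theorem. The theorem assumes that merges are sound, that any nonterminal may be partially merged, and that the examples exercise every rule of the target grammar. It concludes that some bubble order yields the target language. This suggests that the remaining difficulty is one of search, and [1] proposes better orderings, restarts, beam search and backtracking.

In this paper we show that the search space itself may contain no good grammar. A bubble acts on every occurrence of its sequence, so it can destroy a constituent elsewhere in the examples. It also gives equal substrings equal labels, even when their contexts permit different substitutions. Our contributions are the following.

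- We give a fixed recursive counterexample to the Existence Theorem. It allows $k$-bubbles for every $k$ and full partial merging.
- For Arvada with character-only partial merging and left-to-right bubbling, we prove an exponential lower bound on the examples needed for sound learning. It holds even if someone who knows the target chooses both the examples and the order.
- Under the same restrictions, we show that unsound merges do not help: on a family of finite languages, the uniformly weighted F1 score stays exponentially small until the examples are exponentially long.

To our knowledge, these are the first lower bounds for Arvada that hold over all example sets and all bubble orders. They use no complexity assumption.

## II. Motivating Example

Consider the LL(1) grammar $\mathcal G_0$ with start symbol $E$:

$$E\to \texttt{[}E\texttt{,}E\texttt{]}\mid AA\mid BB,\qquad A\to\texttt{ab}\mid\texttt{c},\qquad B\to\texttt{ba}\mid\texttt{d}.$$

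Its strings are binary bracketings of eight *atoms*: `abab`, `abc`, `cab`, `cc`, `baba`, `bad`, `dba` and `dd`. The examples

$$S_0=\{\texttt{abab},\ \texttt{baba},\ \texttt{[cc,dd]}\}$$

exercise all seven rules. Throughout the paper, terminals stand for punctuation characters, which Arvada's pre-tokenization leaves alone.

### A. Walkthrough

To learn $A\to\texttt{ab}$, Arvada bubbles `ab`. The first example becomes `(ab)(ab)`, as intended. The second becomes `b(ab)a`, where the new node straddles both occurrences of $B$. Partial merging can give this node a harmless label, but cannot remove it. Hence `ba` can never be bubbled. Starting with `ba` fails symmetrically.

The proof in [1] maintains that the unlearned constituents remain "properly contained" in the trees (its Property P1). It checks this for the occurrence that the bubble was chosen for. Here another occurrence breaks the property.

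One might hope to avoid such failures by adding a few well-chosen examples. The next section constructs grammars for which, in the practical algorithm, polynomially many examples never suffice.

## III. Technique

### A. Runs

Let $S$ be a finite set of examples, of total length $\|S\|$. The initial forest has one root per example, labeled $t_0$. Its children are *character nodes*: a character $\sigma$ is represented by a node labeled $t_\sigma$ above the leaf $\sigma$.

Each non-leaf node induces a rule from its label to the labels of its children. These rules form the *induced grammar* $\mathcal H$, whose start symbol is the label of the roots. We call $\mathcal H$ *sound* if $\mathcal L(\mathcal H)$ is contained in the target language. There are two operations.

- **Bubble $\alpha$**, where $\alpha$ is a sequence of at least two labels. Scan every child list from left to right. Put each occurrence of $\alpha$ encountered under a new node, and resume after it. All the new nodes receive the same fresh label. Occurrences that fill an entire child list are either always replaced or always skipped; we allow both conventions.
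- **Merge $X,Y$.** Replace these two labels by one label everywhere.

A *run* is any finite sequence of these operations. We impose no acceptance test, so runs include $k$-bubbles for every $k$. A run is *sound* if its final grammar is sound. It is *length-preserving* if each label in that grammar derives strings of only one length.

Full partial merging can separate nodes that share a label. To cover it, a *liberal run* alternates bubbles with arbitrary relabelings that keep a common root label, subject to two conditions:

1. The induced grammar is sound after every step.
2. A character node loses its label $t_\sigma$ only in a step after which its label derives some string other than $\sigma$.

The second condition rules out splitting a character's label without generalizing that character.

### B. Targets of Fixed Length

Suppose all strings of the target language have the same length. Then every sound run is length-preserving, because every label occurs in the parse tree of an example.

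Moreover, every execution of the practical Arvada algorithm is a length-preserving run, provided it tests at least one candidate string per merge. A candidate is an example in which one or more substrings derived from one label are replaced by a single string derived from the other label. If the two labels have different lengths, the oracle rejects the candidate. By induction, only labels of equal length are merged. In particular, a partial merge of a character with a bubble is never accepted.

### C. Checksum Languages

Fix $n\ge2$ and $m\ge1$. Let $q=2^\ell$ be the least power of two with $q\ge16n^3$, and write elements of the field $\mathbb F_q$ as $\ell$-bit strings. For $w=w_0\cdots w_{n-1}\in\{0,1\}^n$, let

$$f_w(x)=\sum_{i=0}^{n-1}w_ix^i .$$

The terminals are two *openers* $o_0,o_1$ and two *closers* $c_0,c_1$. For a bit string $h=h_1\cdots h_r$, put

$$\langle h\rangle=o_{h_1}\cdots o_{h_r}\,c_{h_r}\cdots c_{h_1}.$$

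A *block* is a string $\langle x\,y\,w\rangle$ with $x\in\mathbb F_q$, $w\in\{0,1\}^n$ and $y=f_w(x)$. We call $(x,y)$ its *header* and $w$ its *payload*. The header thus selects a checksum function and gives its value.

The language $L_{n,m}$ consists of all concatenations of $m$ blocks. It has $(q2^n)^m$ strings, each of length $N=2m(2\ell+n)$. It is generated by the following rules, where $\beta\in\{0,1\}$, $x,y\in\mathbb F_q$, and $P_{xy}$ means $C_{x,y,0}$:

$$\begin{aligned}
E&\to P_\varepsilon\cdots P_\varepsilon &&(m\text{ copies}),\\
P_h&\to o_\beta\,P_{h\beta}\,c_\beta &&(|h|<2\ell),\\
C_{x,y,i}&\to o_\beta\,C_{x,\,y-\beta x^i,\,i+1}\,c_\beta &&(0\le i<n-1),\\
C_{x,y,n-1}&\to o_\beta\,c_\beta &&(y=\beta x^{n-1}).
\end{aligned}$$

After useless nonterminals are deleted, this grammar has $O(q^2n)=O(n^7)$ rules. It is LL(1), since alternatives begin with different terminals. One example per rule exercises the whole grammar, with total length $O(n^8m)$.

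## IV. Evaluation

We evaluate the best possible run by answering three questions.

- **RQ1.** Do examples that exercise every rule ensure that some order succeeds?
- **RQ2.** How many examples does sound learning require?
- **RQ3.** Can unsound merges usefully trade precision for recall?

Complete proofs are in the Appendix.

### A. Existence of a Good Order

**NON-EXISTENCE THEOREM:** Let $\mathcal H$ result from a liberal run on $S_0$ with target $\mathcal G_0$. Then either no string of $\mathcal L(\mathcal H)$ has the atom `bad`, or none has the atom `abc`. Hence $\mathcal H$ generates at most a $(7/8)^r$ fraction of the target strings with $r$ atoms.

**Proof Outline:** Soundness prevents any relabeling of the characters `a` and `b`. The conflict of Section II is therefore unavoidable, and no other bubble can replace the lost one.

### B. Recall of Sound Runs

For a finite target $L$ and a finite $\mathcal L(\mathcal H)$, let $K=L\cap\mathcal L(\mathcal H)$. We weight strings uniformly, so that

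$$\text{recall}=\frac{|K|}{|L|},\qquad \text{precision}=\frac{|K|}{|\mathcal L(\mathcal H)|},\qquad \text{F1}=\frac{2|K|}{|L|+|\mathcal L(\mathcal H)|}.$$

**RECALL THEOREM:** Let $S\subseteq L_{n,m}$ contain $s$ distinct payloads. Every sound run on $S$ has recall at most

$$\left(\frac{s}{2^n}+\frac1{16}\right)^m .$$

If a run on $S$ generates exactly $L_{n,m}$, then $s=2^n$.

**Proof Outline:** A lowest node that generalizes its yield has an alternative yield that is independent of context. For an unseen payload, this gives at most $n^2$ possible replacement payloads. Each preserves the checksum for fewer than $n$ headers.

For $m=1$, exact learning therefore needs $2^n$ examples. Memorizing the language takes $O(n^32^n)$ examples, so this bound is tight up to a polynomial factor.

### C. Accuracy of Unsound Runs

**F1 THEOREM:** Let $m=18n^3$, and let $S\subseteq L_{n,m}$ satisfy $\|S\|\le2^{n/4}/(8mN)$. Every length-preserving run on $S$, sound or not, has F1 score at most $3\cdot2^{-n}$.

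Here $mN=O(n^7)$. By Section III-B, the theorem covers Arvada's sampled merge checks.

**Proof Outline:** We divide the blocks of a correctly generated string into three types. Blocks of the first type are rare. Those of the second type can be corrupted independently without leaving $\mathcal L(\mathcal H)$. For the third type, the grammar has too few rules to keep openers and closers consistent.

## V. Discussion and Threats to Validity

Restarts, beam search and backtracking choose among runs, so they cannot avoid these bounds. Neither can stronger merge checks. An improvement on these languages must change the operations, for instance by bubbling and labeling selected occurrences.

The Recall and F1 Theorems do not cover full partial merging. The Non-existence Theorem does, but it concerns one example set.

Our bounds are exponential in the payload length $n$. In terms of the number $g$ of rules, they are $2^{\Omega(g^{1/7})}$, and we have not optimized this exponent. They are asymptotic worst-case results and do not contradict the measurements in [1].

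Finally, [1] measures accuracy by sampling derivations, whereas we count strings. The F1 Theorem makes no claim about other weightings. The requirement $s=2^n$ for exact learning is independent of weighting.

## VI. Related Work

Bubbling and merging correspond to the chunking and merging operators of Stolcke and Omohundro [4]. Our bounds apply to any such learner whose steps form a run. TreeVada [2] exhibits particular orders on which Arvada gets stuck, and adds bracket-based pre-structuring. XVada [3] observes that bidirectional replacement checks miss some non-recursive rules, and adds an indirection step. Neither addition is an operation of a run.

Carrascosa et al. [5] show that iterated replacement of repeats can miss a smallest grammar for a string under every order. This is the closest analogue we know of the Non-existence Theorem. Our Uniformity Lemma adapts an invariant of global compression algorithms [6]. Gray and Harrison [7] show that every context-free language has an invertible grammar, in which a right-hand side determines its nonterminal. Subset constructions of that kind suggest an exponential cost. A lower bound for Arvada must also handle its freedom to choose different tree shapes.

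Other barriers to grammar learning rely on cryptography [8] or concern characteristic samples for whole classes of grammars [9]. Our languages are easy for a learner that knows their mirrored format. The strings $x\,f_w(x)\,w$ have a deterministic automaton of polynomial size, and Angluin's algorithm [10] learns such an automaton in polynomial time from membership queries and examples exercising its transitions. This reduction follows Takada [11].

Polynomial fingerprints and rectangle counting are standard in communication complexity [12]. Rectangles have also been used to bound grammar size [13].

## VII. Conclusion

Exercising every rule does not ensure that Arvada has a successful bubble order. With character-only partial merging and left-to-right bubbling, even the best order can require exponentially many examples. We leave open whether some fixed context-free language is beyond Arvada's reach from every finite example set.

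## Appendix: Proofs of Non-existence and of the Lower Bounds

### A. Definitions

**Spans and labels.** A node's *span* is the interval of positions below it, and its *yield* is the string at those positions. We write $\mathcal L(X)$ for the set of strings that label $X$ derives in $\mathcal H$. These strings are nonempty.

A label is *rigid* if it derives exactly one string, and *flexible* otherwise. Terminals count as rigid, and nodes inherit these names from their labels. Every descendant of a rigid node is rigid.

**Base strings.** A *base rule* has a flexible left-hand side and only rigid symbols on the right. The unique string derived from its right-hand side is a *base string*.

**Positions.** In a string of $L_{n,m}$, the *mate* of a position is the mirror position in the same block. The symbol at a position determines the symbol at its mate. The *center* of a block is its two middle positions. An opener is immediately followed by a closer only at a center. The *core* is the middle $2n$ positions, and each of its two *halves* determines the payload.

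### B. Proofs

**Proof of the Non-existence Theorem:** Call `abab` and `baba` the *short* examples. They contain all occurrences of `a` and `b` in $S_0$.

Suppose we replace a proper substring of a short example and obtain a target string. Its first or last character is still a letter, so it is an atom. By soundness, this restricts the labels of nodes in the short trees as follows.

| Yield of the node | Strings its label may derive |
|---|---|
| `a` | `a` |
| `b` | `b` |
| `ab` | `ab`, `c` |
| `ba` | `ba`, `d` |
| `aba` | `aba`, `ca`, `ad` |
| `bab` | `bab`, `bc`, `db` |

In particular, the character nodes of the short trees always keep the labels $t_{\texttt a}$ and $t_{\texttt b}$.

*At most one of `ab` and `ba` is ever a yield.* The first node with yield `ab` can only be created by bubbling $t_{\texttt a}t_{\texttt b}$, and symmetrically for `ba`. Suppose the first of these two bubbles to be applied is $t_{\texttt a}t_{\texttt b}$.

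At that moment the short trees have no node whose yield has length two. So any adjacent siblings $t_{\texttt b}t_{\texttt a}$ lie in an alternating list of three or four character nodes. There they overlap an occurrence of $t_{\texttt a}t_{\texttt b}$. Occurrences of $t_{\texttt a}t_{\texttt b}$ are pairwise disjoint, so all of them are replaced, and no siblings $t_{\texttt b}t_{\texttt a}$ remain. Later steps never turn two non-siblings into siblings. Hence `ba` never becomes a yield.

*If no node has yield `ba`, the atom `bad` is never generated.* Suppose a derivation produces this atom. Its `a` comes from $t_{\texttt a}$. Let $v$ be the parent of that $t_{\texttt a}$ in the derivation. The rule at $v$ is induced by a node $\tilde v$ of a short tree, and $\tilde v$ has at least two children.

By the table, with the row for `ba` removed, these children's labels derive only strings of letters. None derives `d`, and only a character node's label derives `b`. Atoms are separated by non-letters, so the yield of $v$ lies within `bad`. The children of $v$ must therefore be $t_{\texttt b}t_{\texttt a}$. Then $\tilde v$ has yield `ba`, a contradiction.

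Symmetrically, if no node has yield `ab`, the atom `abc` is never generated. For each bracketing of $r$ atoms, at most $7^r$ of the $8^r$ strings remain. ∎

From now on, fix a length-preserving run on $S\subseteq L=L_{n,m}$. Extend the run by merging any labels that derive each other through unit rules. This changes no language, and it leaves no cycles of unit rules except self-loops.

**UNIFORMITY LEMMA:** Let $I$ and $I'$ be spans in the final forest that carry the same string. Then the nodes with spans inside $I$ and those with spans inside $I'$ form identical labeled trees.

**Proof:** All examples have the same length, so if $I$ is a whole example then $I=I'$. Assume otherwise. We show by induction that the parts of the forest inside $I$ and $I'$ agree after every step. They agree initially, and merges preserve agreement.

Nodes are never deleted. So at every step, each span is inside $I$, contains $I$, or is disjoint from $I$. The maximal nodes inside $I$ are therefore consecutive siblings, forming a proper part of a child list. Let $\gamma$ be their label sequence. By induction, $I'$ has the same sequence.

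Now bubble $\alpha$. The child lists of nodes inside $I$ and $I'$ are processed identically, so only $\gamma$ remains to be considered. If $|\alpha|>|\gamma|$, neither copy of $\gamma$ contains an occurrence.

Suppose $|\alpha|\le|\gamma|$. A replaced occurrence that meets $\gamma$ must lie inside it, since otherwise its span would cross $I$. The scan therefore stops at the first element of $\gamma$, and then replaces exactly the occurrences that a scan of $\gamma$ alone would find. The same holds for $I'$. ∎

For a yield $y$, the nodes sharing a span that carries $y$ form a path. By the lemma, their labels depend only on $y$. We call this label sequence, read from the top, the *chain* of $y$.

A base rule with base string $z$ is induced by a node with yield $z$ and rigid children. Its left-hand side is thus the lowest flexible label in the chain of $z$. We denote this label by $X_z$.

**PARTNER LEMMA:** There is a map $\varphi$ on base strings such that $\varphi(z)\in\mathcal L(X_z)\setminus\{z\}$ and every string has at most two preimages.

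**Proof:** First, some node labeled $X_z$ has a yield other than $z$. Otherwise all such nodes lie in copies of the chain of $z$. They are consecutive there, since unit cycles were removed. The only rules for $X_z$ would then be its base rule and possibly $X_z\to X_z$, which would make $X_z$ rigid.

Choose such a yield $\psi(z)\ne z$. For each $y$ in the image of $\psi$, list the base strings $z_1,\dots,z_r$ with $\psi(z_i)=y$. Order them as their labels $X_{z_i}$ appear in the chain of $y$, breaking ties arbitrarily. Set $\varphi(z_i)=z_{i+1}$ for $i<r$, and $\varphi(z_r)=y$.

A label in a chain derives everything that the labels below it derive, so $\varphi(z_i)\in\mathcal L(X_{z_i})\setminus\{z_i\}$. Each string is an image at most once as a list element and at most once in the role of $y$. ∎

Fix a derivation tree for every $W\in K=L\cap\mathcal L(\mathcal H)$. We classify the blocks of $W$.

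Suppose the derivation has a flexible node whose span lies in the core of the block. Fix such a node with no flexible proper descendant. It uses a base rule, so it has a base string $z$ as its yield and $X_z$ as its label. To *flip* the block is to replace this $z$ by $\varphi(z)$. The result lies in $\mathcal L(\mathcal H)$ and differs from $W$ only in this core. The block is:

- *lucky* if the flipped string is in $L$;
- *fragile* if the flipped string is not in $L$;
- *split* if its core contains no flexible node.

**CHECKSUM LEMMA:** For each payload $w$, fewer than $n^3$ blocks with payload $w$ occur as lucky blocks in strings of $K$.

**Proof:** Flipping a lucky block $\langle x\,y\,w\rangle$ gives a block $\langle x\,y\,w'\rangle$ with $w'\ne w$. Some position and its mate both change, so the flipped span contains the center. There are $n^2$ such spans in the core.

The payload $w$ and the span determine $z$. They therefore determine $\varphi(z)$ and $w'$, independently of the header. Since $f_w(x)=y=f_{w'}(x)$, the element $x$ is a root of the nonzero polynomial $f_w-f_{w'}$, whose degree is below $n$. This leaves at most $n^2(n-1)$ choices of $x$, and $x$ determines $y$. ∎

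For a split block, let its *pivot* $v$ be the lowest node whose span contains the center but is not contained in the core. This node exists because the root qualifies. Two facts follow from the definition.

- **(S1)** The span of $v$ contains the center, one entire half of the core, and the header position adjacent to that half.
- **(S2)** Each child of $v$ either lies in the core, and so is rigid, or does not contain the center, and so contains no pair of mates of this block.

**Proof of the Recall Theorem:** In a sound run $K=\mathcal L(\mathcal H)$, and no block is fragile. We show that the payload of every split block occurs in $S$.

Let $\tilde v$ be a forest node that induces the rule at the pivot $v$. Replace the subtrees at the children of $v$, one at a time, by the subtrees at the corresponding children of $\tilde v$. By soundness, every intermediate string is in $L$.

By (S2), no replacement alters the block. A rigid child keeps its yield. Any other child could change a position of the block only while leaving its mate unchanged, which is impossible in $L$.

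By (S1), the yield of $\tilde v$ thus contains the block's center and one half of its core. This yield is a substring of an example. An opener followed by a closer marks a center in that example too, so the example has a block with the same payload.

Hence every block of every generated string is lucky or has a payload occurring in $S$. By the Checksum Lemma, at most $n^32^n+sq$ of the $q2^n$ blocks qualify. Since $n^3/q\le1/16$, the recall bound follows. If some payload is absent from $S$, then at least $q-n^3>0$ blocks with that payload are never generated. ∎

**Proof of the F1 Theorem:** Let $k=6n^3$, so that $m=3k$, and write $M=|\mathcal L(\mathcal H)|$. Let $K_1$, $K_2$ and $K_3$ be the sets of strings in $K$ with at least $k$ lucky, fragile and split blocks, respectively. These sets cover $K$.

*Lucky blocks.* By the Checksum Lemma, at most a $1/16$ fraction of all blocks are ever lucky. Hence

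$$|K_1|\le\binom{3k}{k}16^{-k}|L|\le2^{-k}|L|.\tag{1}$$

*Fragile blocks.* For each $W\in K_2$, fix $k$ fragile blocks. For a subset $J$ of them, let $W^J$ be the result of flipping the blocks in $J$. The flips affect disjoint subtrees, so $W^J\in\mathcal L(\mathcal H)$.

The string $W^J$ determines $J$: among its $m$ segments of length $N/m$, exactly those in $J$ fail to be blocks. To recover $W$, it suffices to specify a span in each of these cores and a preimage under $\varphi$. There are at most $3n^2$ spans and two preimages, so at most $D=6n^2$ choices per flipped block.

Give the pair $(W,J)$ weight $D^{-|J|}$. The pairs producing any one string of $\mathcal L(\mathcal H)$ have total weight at most one. Therefore $|K_2|(1+1/D)^k\le M$. Since $k=Dn$ and $(1+1/D)^D\ge2$,

$$|K_2|\le2^{-n}M.\tag{2}$$

*Split blocks.* For each $W\in K_3$, fix $k$ split blocks. For each of them choose a half as in (S1), and let $u$ be the child of the pivot that covers the adjacent header position.

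By (S2), $u$ contains no pair of mates of this block. In particular, the pivot has at least two children. Any other child that meets the chosen half either lies within that half or contains the center. In both cases it is rigid, by (S2).

For each of the $k$ blocks, record:

1. the block's index and the chosen half;
2. the first position of $u$;
3. the child corresponding to $u$ in a forest node that induces the pivot's rule.

The forest has $\|S\|$ leaves, so fewer than $2\|S\|$ of its nodes have a sibling. The number of possible records is therefore at most $(4mN\|S\|)^k$.

Fix a record, and let $R$ be the set of strings in $K_3$ that have it. Since each label has one length, the record determines the label and span of each $u$ and of its siblings. Call a position of a chosen half *fixed* if it lies outside the span of that block's $u$. A rigid sibling covers such a position, so it carries the same symbol throughout $R$.

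The spans of the nodes $u$ are pairwise nested or disjoint. Each $u$ has a sibling, so equal spans belong to the same node. Partition the $N$ positions into *pieces*, placing two positions together when they lie in exactly the same such spans.

Cutting a derivation at the nodes $u$ gives fragments, each of which produces the terminals of at most one piece. Labels and spans at the cuts agree throughout $R$, so fragments from different strings of $R$ can be reassembled. Thus, for any red-blue coloring of the pieces, the red part of one string in $R$ and the blue part of another form a string in $\mathcal L(\mathcal H)$.

The chosen halves have $nk$ positions. Each is either fixed or in a different piece from its mate. A uniformly random coloring gives two different pieces different colors with probability $1/2$. So for some coloring there is a set $Q$ of at least $nk/2$ of these positions, each of which is fixed or colored differently from its mate. For strings in $R$, the red part alone determines the bits at $Q$, and so does the blue part.

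For $e\in\{0,1\}^Q$, let $R_e$ be the set of strings in $R$ with bits $e$ at $Q$. Let $U_e$ and $V_e$ be the sets of their red and blue parts. The sets $U_e$ are pairwise disjoint, as are the sets $V_e$. By reassembly,

$$\Big(\sum_e|U_e|\Big)\Big(\sum_e|V_e|\Big)\le M.$$

Clearly $|R_e|\le|U_e||V_e|$. Also $|R_e|\le2^{-|Q|}|L|$, because the positions in $Q$ carry distinct payload bits, and these bits are independent and uniform in $L$. Taking the geometric mean of the two bounds and applying Cauchy–Schwarz gives

$$|R|\le\sqrt{2^{-|Q|}|L|}\;\sum_e\sqrt{|U_e||V_e|}\le2^{-nk/4}\sqrt{|L|M}.$$

Summing over records and using the hypothesis on $\|S\|$,

$$|K_3|\le\big(4mN\|S\|\,2^{-n/4}\big)^k\sqrt{|L|M}\le2^{-k}\,\frac{|L|+M}{2}.\tag{3}$$

Since $k\ge n$, inequalities (1)–(3) give $|K|\le\frac32\,2^{-n}(|L|+M)$. Hence $\text{F1}\le3\cdot2^{-n}$. ∎

### C. Commentary

The description in [1] does not say how to bubble a sequence whose occurrences overlap. Our left-to-right convention is used only in the Uniformity Lemma, and a right-to-left scan works symmetrically. The Non-existence Theorem needs no such convention.

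The proofs of the Recall and F1 Theorems use the history of the run only through the Uniformity Lemma. They therefore apply to any learner that returns the grammar induced by a forest over its examples, provided equal yields have identical labeled subtrees and the theorem's soundness or length hypothesis holds.
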